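\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\def\Prob{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\one{\mathbf{1}}
\def\Ds{D_{\mathrm{sdp}}}
\def\SDP{\mathrm{SDP}}
\def\SDPT{\mathrm{SDP}_{\triangle}}

\begin{document}
\title{Community Detection: A Three-to-One Law for Semidefinite Recovery in Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the planted partition model with Bernoulli edges, the semidefinite relaxation of maximum likelihood is tight down to the exact recovery threshold, whatever the proportions of the communities. This paper shows that in weighted graphs the proportions matter. Let $\rho_1\le\rho_2$ be the two smallest. The relaxation attains the threshold for all edge distributions if and only if $\rho_2\le3\rho_1$. Beyond this ratio its worst-case loss in Chernoff information is exactly the factor $2\rho_2/(\rho_2+3\rho_1)$, which is approached by incomplete graphs with exponential weights. For incomplete graphs with general weights we find the sharp tightness threshold, which is governed by one heavy edge and its two endpoints. Adding triangle inequalities removes the loss for all proportions and all distributions.
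\end{abstract}

\section{Introduction}

The information limit of exact recovery in block models is a Chernoff divergence. This was shown for Bernoulli edges in~\cite{AS} and extended to weighted edges in~\cite{JL,ADL,EN,DFF}. Esmaeili and Nosratinia~\cite{EN} allow communities of unequal sizes and study three weighted graphs: complete Gaussian, complete exponential, and incomplete Gaussian. Their analysis tests one node at a time using its edge sums.

The fourth combination, an incomplete graph with exponential weights, has a feature that the other three lack. Its edge sums are of order $\log n$, and so is its largest single weight. We ask whether such an edge can defeat the semidefinite program (SDP) that relaxes maximum likelihood, even when every node passes its own test.

Earlier results suggest that it cannot. For Bernoulli edges, the SDP attains the information limit with two equal communities~\cite{HWX1,Ban}, with two unequal or several equal communities~\cite{HWX2}, and with any fixed number of unequal communities~\cite{PW}. The last result, due to Perry and Wein, is the closest to ours. The same holds for two equal communities with Gaussian weights of common variance~\cite{PK}. Bandeira~\cite{Ban} explains the phenomenon by showing that the extreme eigenvalue of a random Laplacian with small entries is essentially its extreme diagonal entry. The known failures of this relaxation involve a growing number of communities~\cite{GFL} or more than two edge distributions~\cite{PW,GP}. Benefits of stronger relaxations in a related inference model are studied in~\cite{BKH}.

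This paper makes three contributions. First, we find the sharp tightness threshold of the SDP in incomplete weighted graphs, and show that it can lie strictly above the information limit with only two communities and two distributions. Second, we compute the largest possible gap over all edge distributions, with no boundedness or regularity assumptions. The gap vanishes exactly when the two smallest communities have ratio at most three. Third, we show that triangle inequalities always close the gap. The proofs borrow the primal projection argument of Fei and Chen~\cite{FC}. The idea that one large entry acts through a $2\times2$ block comes from heavy-tailed random matrices~\cite{Sos}.

\section{System Model \& Main Results}

Notation: $J$ is the all-ones matrix, $\|\cdot\|$ is the spectral norm, and $\circ$ is the entrywise product. An event holds with high probability (w.h.p.) if its probability tends to one.

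The $n$ nodes form a fixed number $K\ge2$ of communities $C_k$ of sizes $n_k=\rho_kn+O(1)$, where $0<\rho_1\le\dots\le\rho_K$. Each pair $uv$ carries an independent observation $A_{uv}$, with distribution $P_n$ inside a community and $Q_n$ across communities. These are arbitrary distributions on a common space, with densities $p$ and $q$. Let $L_{uv}=\log(p/q)(A_{uv})$, and let $Z^*_{uv}$ indicate that $u$ and $v$ share a community. The relaxation is
\begin{equation*}
\SDP:\qquad \max_Z\ \sum_{u<v}L_{uv}Z_{uv}\quad\text{subject to}\quad Z_{uu}=1,\quad Z_{uv}\ge0,\quad Z\succeq J/K .
\end{equation*}
A coefficient $+\infty$ or $-\infty$ is read as the constraint $Z_{uv}=1$ or $Z_{uv}=0$. For Bernoulli edges this is Program~5 of~\cite{PW}, in the variable $(KZ-J)/(K-1)$. The program $\SDPT$ adds the triangle inequalities $Z_{uz}+Z_{zv}-Z_{uv}\le1$. A program is \emph{tight} if $Z^*$ is its unique maximizer.

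For $0<s<1$ define
\begin{equation*}
g_n(s)\triangleq-\frac{n}{\log n}\log\int p^{1-s}q^s,\qquad D_n\triangleq\sup_{0<s<1}\big[\rho_1g_n(s)+\rho_2g_n(1-s)\big].
\end{equation*}
The function $g_n$ is nonnegative and concave, and $D_n$ is the normalized Chernoff information between the two smallest communities. Under a mild regularity condition, the information limit is at $D_n=1$~\cite{DFF}. When $g_n$ converges pointwise to a finite function $g$, put
\begin{gather*}
\phi_1(s)\triangleq\rho_1g(s)+\rho_2g(1-s),\qquad \phi_2(s)\triangleq\phi_1(1-s),\qquad \phi_i(0)\triangleq0,\\
\psi_i(x)\triangleq\sup\{\phi_i(s):0\le s\le x,\ s<1\},\qquad D\triangleq\psi_1(1)=\psi_2(1).
\end{gather*}
The quantity that governs the SDP is
\begin{equation*}
\Ds(\lambda)\triangleq\min_{i\in\{1,2\}}\ \inf_{0\le t\le1}\big[\psi_i(\lambda t^2)+\psi_i(\lambda(1-t)^2)\big].
\end{equation*}
Taking $t=0$ gives $\Ds(\lambda)\le D$. Concavity gives $\psi_i(x)\ge D\min(x,1)$, so $\Ds(2)=D$.

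In an \emph{incomplete graph}, an edge is present with probability $a\log n/n$ inside a community and $b\log n/n$ across communities, where $a,b>0$ are fixed. A present edge has a weight with distribution $F_+$ or $F_-$, respectively. These distributions are fixed and mutually absolutely continuous, with densities $f_\pm$. In this case
\begin{equation*}
g(s)=(1-s)a+sb-\int(af_+)^{1-s}(bf_-)^s,\qquad\text{and we set}\qquad
\lambda\triangleq\sup\Big\{s\in[1,2]:\int f_+^{1-s}f_-^s<\infty\Big\}.
\end{equation*}

\begin{Theorem}\label{th:sharp}
In an incomplete graph,
\begin{itemize}
\item if $\Ds(\lambda)>1$, then $\SDP$ is tight w.h.p.;
\item if $\Ds(\lambda)<1$, then the probability that $\SDP$ is tight tends to zero along a subsequence. It does so along all $n$ if $-x^{-1}\log F_+\{\log(f_-/f_+)\ge x\}$ has a limit in $[0,\infty]$ as $x\to\infty$, as it does for Gaussian and exponential weights.
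\end{itemize}
\end{Theorem}

\begin{Theorem}\label{th:univ}
Let
\begin{equation*}
\kappa\triangleq\max\Big\{1,\ \frac{2\rho_2}{\rho_2+3\rho_1}\Big\}.
\end{equation*}
\begin{itemize}
\item For every sequence $(P_n,Q_n)$ with $\liminf D_n>\kappa$, $\SDP$ is tight w.h.p.
\item For every $c<\kappa$ there is an incomplete graph with exponential weights and $D>c$ for which, w.h.p., $\SDP$ is not tight.
\end{itemize}
\end{Theorem}

\begin{Theorem}\label{th:tri}
For all proportions and every sequence $(P_n,Q_n)$ with $\liminf D_n>1$, $\SDPT$ is tight w.h.p.
\end{Theorem}

\begin{Remark}
For $K=2$ the degree-four sum-of-squares relaxation implies the triangle inequalities, so degrees two and four can have different tightness thresholds. Our negative results concern tightness only. They do not exclude recovery by rounding a fractional optimum.
\end{Remark}

\begin{Remark}
For incomplete Gaussian graphs, $D$ differs from the normal approximation in~\cite[Corollary~1]{EN}. With two equal communities, $a=b=3$ and $F_\pm=\mathcal N(\pm1,1)$, that approximation gives $3/4$. Here $\Ds(\lambda)=D=3(1-e^{-1/2})>1$, so exact recovery is possible.
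\end{Remark}

\begin{Corollary}\label{cor}
$\SDP$ is tight w.h.p.\ for every sequence with $\liminf D_n>1$ if and only if $\rho_2\le3\rho_1$. The same is true of the program for known sizes~\cite[Program~4]{PW}, which adds the constraint $\langle J,Z\rangle=\sum_kn_k^2$.
\end{Corollary}

\section{Proofs}

Let $\sigma_{uv}=2Z^*_{uv}-1$ and $Y_{uv}=\sigma_{uv}L_{uv}$. Almost surely $Y_{uv}>-\infty$. Write $Y^+$ and $Y^-$ for generic entries inside and across communities. A feasible $Z$ has entries in $[0,1]$. Define
\begin{equation*}
\Gamma_{uv}\triangleq|Z_{uv}-Z^*_{uv}|,\qquad \gamma\triangleq\frac1n\sum_{u<v}\Gamma_{uv},\qquad \Delta(Z)\triangleq\sum_{u<v}Y_{uv}\Gamma_{uv}.
\end{equation*}
Then $\Delta(Z)$ is the objective at $Z^*$ minus the objective at $Z$. Tightness means that $\Delta(Z)>0$ whenever $\gamma>0$.

Let $H=1-\int\sqrt{pq}$. For $Y=Y^\pm$ we have $\Ex(1-e^{-Y/2})=H$ and $\Ex(1-e^{-Y/2})^2\le2H$. Since $\min(y,2)\ge2(1-e^{-y/2})$, it follows that
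\begin{equation}\label{eq:mom}
\Ex\min(Y,2)\ge2H,\qquad \Ex\min(Y^2,1)+\Ex[e^{-Y};Y<-1]=O(H).
\end{equation}

The first lemma describes a feasible matrix through its row averages. For $u\in C_j$ let
\begin{equation*}
r_{uk}\triangleq\frac1{n_k}\sum_{v\in C_k}\Gamma_{uv},\qquad \delta_u\triangleq r_{uj},\qquad \xi_u\triangleq\sum_{k\ne j}r_{uk}-\delta_u .
\end{equation*}
Note that $\sum_{u,k}r_{uk}=O(\gamma)$. No implied constant below depends on $Z$.

\begin{Lemma}\label{lem:geo}
Every feasible $Z$ has the following properties.
\begin{itemize}
\item[(a)] For $u\in C_j$ and $v\in C_k$, $\Gamma_{uv}\le r_{uk}+r_{vj}+2\sqrt{\delta_u\delta_v}$. Under the triangle inequalities, $\Gamma_{uv}\le\delta_u+r_{vj}$.
\item[(b)] $\|\xi\|_2=O(\gamma/\sqrt n)$.
\item[(c)] If $E$ is symmetric and $e_{uk}=\sum_{v\in C_k}E_{uv}$, then $\sum_{u<v}E_{uv}\Gamma_{uv}=\sum_{u,k}e_{uk}r_{uk}+O(\|\sigma\circ E\|\gamma)$.
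\end{itemize}
\end{Lemma}
\begin{proof}
Let $\Pi$ project onto the orthogonal complement of the community indicators, and let $G=\Pi Z\Pi\succeq0$. Let $\bar r_{jk}=O(\gamma/n)$ be the average of $\Gamma$ over $C_j\times C_k$. Expanding $-G=\Pi(\sigma\circ\Gamma)\Pi$ gives
\begin{equation}\label{eq:dec}
\Gamma_{uv}=r_{uk}+r_{vj}-\bar r_{jk}-\sigma_{uv}G_{uv}.
\end{equation}
At $u=v$ this gives $G_{uu}\le2\delta_u$. Hence $|G_{uv}|\le2\sqrt{\delta_u\delta_v}$ and $\operatorname{tr}G=O(\gamma)$, and the first bound in (a) follows. For the second, average the triangle inequality $\Gamma_{uv}\le\Gamma_{uz}+\Gamma_{vz}$ over $z\in C_j$.

For (b), let $X=Z-J/K\succeq0$ and $y=\sum_k\one_{C_k}/n_k$. Then $Xy=\xi$ and $\Pi X\Pi=G$. Each community average of $\xi$ is $O(\gamma/n)$. Therefore $\|(I-\Pi)\xi\|_2^2=O(\gamma^2/n)$ and $y^TXy=O(\gamma/n)$. Finally, $\|\Pi Xy\|_2^2\le\operatorname{tr}(G)\,y^TXy=O(\gamma^2/n)$.

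For (c), multiply \eqref{eq:dec} by $E_{uv}/2$ and sum over ordered pairs. Use $|\one_{C_j}^TE\one_{C_k}|\le n\|\sigma\circ E\|$ and $|\langle\sigma\circ E,G\rangle|\le\|\sigma\circ E\|\operatorname{tr}G$.
\end{proof}

The next lemma is the achievability argument shared by the three theorems. It applies along any subsequence of $n$.

\begin{Lemma}\label{lem:ach}
Suppose that $g_n$ converges to a finite $g$ with $D>1$. Then $\SDPT$ is tight w.h.p. Suppose also that some $\lambda\ge1$ satisfies $\Ds(\lambda)>1$ and
\begin{equation}\label{eq:tail}
\Ex[e^{-\ell Y^+};Y^+<-1]=O(\log n/n)\quad\text{for every }\ell\in(0,\lambda).
\end{equation}
Then $\SDP$ is tight w.h.p. Condition \eqref{eq:tail} always holds for $\lambda=1$.
\end{Lemma}
\begin{proof}
Since $0<g(1/2)<\infty$, we have $H=\Theta(\log n/n)$, and the last assertion follows from \eqref{eq:mom}. For $\SDPT$ take $\lambda=1$. For $j\neq k$ let $\phi_{jk}(s)=\rho_jg(s)+\rho_kg(1-s)$ and $\phi_{jk}(0)=0$. Then $\phi_{jk}\ge\phi_{\min(j,2)}$.

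\emph{Step 1: constants.} Fix $\tau\in(0,1)$ and $\theta\in(0,1)$ with $\theta\phi_1(\tau)>1$. Put $\tau_1=\tau$ and $\tau_j=1-\tau$ for $j\ge2$. Concavity gives $\phi_{jk}(\theta s)\ge\theta\phi_{jk}(s)$ and $2g(1/2)\ge g(\tau)+g(1-\tau)$. Thus
\begin{equation}\label{eq:single}
\phi_{jk}(\theta\tau_j)>1\ \text{ for all } j\ne k,\qquad \phi_{jk}(\theta/2)>1\ \text{ if } j,k\ge2 .
\end{equation}
For $\SDP$ we need one more choice. Given $i$ and a point of the curve $(\lambda t^2,\lambda(1-t)^2)$, there are $s,s'\in[0,1)$ with $\phi_i(s)+\phi_i(s')>1$, each of which is zero or strictly below the corresponding coordinate. The same pair serves a neighborhood of the point in $[0,\infty)^2$. By compactness there is a finite set $\mathcal S\subset[0,1)$ such that, for $\theta$ close enough to one, every $i$ and $t$ admit $s,s'\in\mathcal S$ with
\begin{equation}\label{eq:cover}
s\le\theta\lambda t^2,\qquad s'\le\theta\lambda(1-t)^2,\qquad \phi_i(s)+\phi_i(s')>1 .
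\end{equation}
For both programs, let the finite set $\mathcal S$ also contain $0$, $\theta/2$ and the numbers $\theta\tau_j$.

\emph{Step 2: truncation.} Let $T=(\log n)^{1/10}$, $\eta_1=(\log n)^{7/10}$ and $\eta_2=(\log n)^{4/5}$. Define matrices with zero diagonal by
\begin{equation*}
\tilde Y_{uv}=\min(Y_{uv},T)\,1\{Y_{uv}\ge-T\},\qquad w_{uv}=-Y_{uv}\,1\{Y_{uv}<-T\}.
\end{equation*}
Then $Y\ge\tilde Y-w$. Call a pair $e$ \emph{heavy} if $w_e>0$. Put $\ell_e=\theta\lambda$ inside communities and $\ell_e=\theta$ across them. By \eqref{eq:mom} and \eqref{eq:tail}, for some $c>0$,
\begin{equation*}
\pi_n\triangleq\max_e\Ex[e^{\ell_ew_e};w_e>0]=O(e^{-cT}\log n/n).
\end{equation*}
So $n\pi_n$ is smaller than every power of $1/\log n$. The quantities $\Prob(w_e>0)$, $\Ex w_e$ and $\Ex w_e^2$ are all $O(\pi_n)$.

Let $M$ equal $\Ex\tilde Y^+$ on the diagonal blocks and $\Ex\tilde Y^-$ elsewhere. Let $E=\tilde Y-M$, with $e_{uk}$ as in Lemma~\ref{lem:geo}. For large $n$,
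\begin{equation*}
\min(Y,2)\le\tilde Y\le2(1-e^{-Y/2})+T\min(Y^2,1)+2e^{-Y}1\{Y<-1\},
\end{equation*}
so \eqref{eq:mom} gives $\eta_2\le nM_{uv}\le\log^2n$. Let $S$ consist of the endpoints of heavy pairs and the nodes with $\max_k|e_{uk}|>\eta_1$. We claim that w.h.p.
\begin{equation}\label{eq:good}
\|\sigma\circ E\|\le\eta_1,\qquad |S|\le n/\log^4n,\qquad \|w\one\|_2\le\sqrt n,\qquad\text{the heavy pairs form a forest.}
\end{equation}
A symmetric matrix with independent centered entries bounded by $B$, and total variance at most $v$ in each row, has norm $O(\sqrt v+B\sqrt{\log n})$ w.h.p.~\cite[Corollary~3.12 and Remark~3.13]{BvH}. Here $B=2T$ and $v=O(T^2\log n)$, and the diagonal of $E$ is $o(1)$. This proves the first claim. Bernstein's inequality gives $\Prob(|e_{uk}|>\eta_1)\le2\exp(-c(\log n)^{1/5})$. The other three claims now follow from Markov's inequality. In particular, the expected number of heavy cycles is at most $\sum_{m\ge3}(n\pi_n)^m$.

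\emph{Step 3: reduction to edge sums.} Assume \eqref{eq:good} and let $W_{uk}=\sum_{v\in C_k}\tilde Y_{uv}$. Lemma~\ref{lem:geo}(c) and the definition of $S$ give
\begin{equation*}
\sum_{u<v}E_{uv}\Gamma_{uv}\ge\sum_{u\in S}\sum_ke_{uk}r_{uk}-O(\eta_1\gamma).
\end{equation*}
Lemma~\ref{lem:geo}(a) gives $\sum_{u,v\in S}\Gamma_{uv}=O(|S|\gamma)$. Since $0\le M_{uv}-\eta_2/n\le\log^2n/n$,
\begin{equation*}
\sum_{u<v}M_{uv}\Gamma_{uv}\ge\eta_2\gamma+\sum_{u\in S}\sum_v\Big(M_{uv}-\frac{\eta_2}{n}\Big)\Gamma_{uv}-O(\gamma),
\end{equation*}
where the error accounts for the pairs counted twice. Adding the two bounds,
\begin{equation}\label{eq:light}
\sum_{u<v}\tilde Y_{uv}\Gamma_{uv}\ge(\eta_2-O(\eta_1))\gamma+\sum_{u\in S}\sum_k(W_{uk}-\eta_2)r_{uk}.
\end{equation}

For $u\in C_j$, rescale $(r_{uk})_{k\ne j}$ to a nonnegative vector $(\hat r_{uk})_{k\ne j}$ with sum $\delta_u$, using equal entries if the original vector is zero. Put $\hat r_{uj}=\delta_u$. Then $\sum_k|\hat r_{uk}-r_{uk}|=|\xi_u|$. Since $\sum_ue_{uk}^2\le n\eta_1^2$, replacing $r$ by $\hat r$ in \eqref{eq:light} costs at most
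\begin{equation*}
\|\xi\|_2\big(\sqrt{|S|}\log^2n+\sqrt{Kn}\,\eta_1\big)=O(\eta_1\gamma).
\end{equation*}
For $u\in C_j$ define
\begin{equation*}
h_{uk}\triangleq W_{uj}+W_{uk}-2\eta_2\quad(k\ne j),\qquad B_u\triangleq\sum_{k\ne j}h_{uk}\hat r_{uk}=\sum_k(W_{uk}-\eta_2)\hat r_{uk}.
\end{equation*}
For $v\in C_k$, let $\hat\Gamma_{uv}=\hat r_{uk}+\hat r_{vj}+2\sqrt{\delta_u\delta_v}$ for $\SDP$, and $\hat\Gamma_{uv}=\delta_u+\delta_v$ for $\SDPT$. By Lemma~\ref{lem:geo}(a), $\Gamma_{uv}\le\hat\Gamma_{uv}+|\xi_u|+|\xi_v|$. Since $\|w\one\|_2\|\xi\|_2=O(\gamma)$, for large $n$ we obtain
\begin{equation}\label{eq:main}
\Delta(Z)\ge\frac{\eta_2\gamma}{2}+\sum_{u\in S}B_u-\sum_ew_e\hat\Gamma_e .
\end{equation}

\emph{Step 4: large deviations.} The \emph{load} of a tree is $\Lambda=\sum\ell_ew_e$, summed over its edges. We claim that w.h.p.\ all $h_{uk}$ are positive, and that
\begin{equation}\label{eq:pair}
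s\,h_{uk}+s'h_{vk'}>\Lambda
\end{equation}
whenever $uv$ is heavy, $\Lambda$ is the load of its component, $u\in C_j$, $v\in C_{j'}$, $k\ne j$, $k'\ne j'$, and $s,s'\in\mathcal S$ satisfy $\phi_{jk}(s)+\phi_{j'k'}(s')>1$.

For fixed $s\in(0,1)$,
\begin{equation}\label{eq:mgf}
\Ex e^{-s\tilde Y^+}\le\Ex e^{-sY^+}+e^{-sT}\Prob(Y^+>T)=\exp\Big(-(g(s)+o(1))\frac{\log n}{n}\Big),
\end{equation}
and likewise for $\tilde Y^-$ with $g(1-s)$. So $\Prob(h_{uk}\le0)\le n^{-\phi_{jk}(\theta\tau_j)+o(1)}$, and positivity follows from \eqref{eq:single}.

Now fix a tree on $m$ nodes with a marked oriented edge $uv$. The probability that all its edges are heavy and \eqref{eq:pair} fails for its load is at most
\begin{equation*}
e^{4\eta_2}\,\Ex\Big[e^{-s(W_{uj}+W_{uk})-s'(W_{vj'}+W_{vk'})}\prod_{e\text{ in the tree}}e^{\ell_ew_e}1\{w_e>0\}\Big].
\end{equation*}
The expectation factors over pairs. A tree edge contributes at most $\pi_n$, because $\tilde Y_e=0$ when $e$ is heavy. The only pair that the sums at $u$ and $v$ can share is $uv$. The remaining factors are bounded by \eqref{eq:mgf}, whose right side is at least $1/2$, and at most $m+2$ of them are missing. The probability is therefore at most $2^{m+2}\pi_n^{m-1}n^{-1-\epsilon}$ for a fixed $\epsilon>0$. By Cayley's formula there are at most $2(en)^m$ marked trees. The union bound gives
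$O(n^{-\epsilon})\sum_{m\ge2}(2en\pi_n)^{m-1}\to0$.

\emph{Step 5: paying for the heavy edges.} We show that each heavy edge $e=uv$, in a component of load $\Lambda$, satisfies
\begin{equation}\label{eq:pay}
\Lambda\hat\Gamma_e\le\ell_e(B_u+B_v).
\end{equation}
Let $u\in C_j$ and $v\in C_k$ with $j\le k$. Taking $s'=0$ in \eqref{eq:pair} and using \eqref{eq:single} gives $\Lambda\le\theta\tau_jh_{ul}$ for every $l\ne j$. Hence $\Lambda\delta_u\le\theta\tau_jB_u$, and similarly $\Lambda\delta_v\le\theta\tau_kB_v$. This proves \eqref{eq:pay} for $\SDPT$. For $\SDP$ there are three cases.
\begin{itemize}
\item If $1=j<k$, then $\hat\Gamma_e\le(\sqrt{\delta_u}+\sqrt{\delta_v})^2\le\delta_u/\tau+\delta_v/(1-\tau)$, and the same bounds suffice.
\item If $2\le j<k$, then \eqref{eq:single} also gives $2\Lambda\le\theta h_{uk}$. Hence $\Lambda(\hat r_{uk}+\delta_u)\le\theta B_u$, and similarly at $v$. Now use $2\sqrt{\delta_u\delta_v}\le\delta_u+\delta_v$.
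\item If $j=k$, then $\delta_u=t^2\hat\Gamma_e$ and $\delta_v=(1-t)^2\hat\Gamma_e$ for some $t\in[0,1]$. Take $s,s'$ from \eqref{eq:cover} with $i=\min(j,2)$. By \eqref{eq:pair},
$\theta\lambda(B_u+B_v)\ge\hat\Gamma_e(s\min_lh_{ul}+s'\min_lh_{vl})\ge\Lambda\hat\Gamma_e$.
\end{itemize}
Multiply \eqref{eq:pay} by $w_e/\Lambda$ and sum over the component. The coefficients $\ell_ew_e/\Lambda$ sum to one and all $B_u$ are nonnegative, so $\sum_ew_e\hat\Gamma_e\le\sum_uB_u$ on each component. By \eqref{eq:main}, $\Delta(Z)\ge\eta_2\gamma/2$ for every feasible $Z$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sharp}}

An absent edge has $|Y|=O(\log n/n)$. For large $n$, the left side of \eqref{eq:tail} is therefore at most $\frac{\log n}{n}\int(af_+)^{1-\ell}(bf_-)^\ell$. The first assertion follows from Lemma~\ref{lem:ach}.

For the second, we may assume $P_n\ne Q_n$. Then each $\phi_i$ is smooth and strictly concave on $(0,1)$ and tends to zero at both ends. Let $s_i^*$ be its maximizer. For $i=1,2$, fix disjoint sets $U_{i1},U_{i2}\subset C_i$ of size $\lfloor n/\log^2n\rfloor$, and let $U$ be the union of the four sets. For $u\in U$ put
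\begin{equation*}
d_u\triangleq\sum_{v\in(C_1\cup C_2)\setminus U}Y_{uv}.
\end{equation*}
These sums are independent of each other and of the pairs inside $U$.

\begin{Lemma}\label{lem:low}
Fix $s\in(0,1)$, and let $r=\phi_i'(s)$ and $I=\phi_i(s)-sr$. If $0<\epsilon<1-I$, then w.h.p.\ each of $U_{i1},U_{i2}$ has at least $n^{1-I-\epsilon}$ nodes with $d_u\le(r+\epsilon)\log n$.
\end{Lemma}
\begin{proof}
We have $\Ex e^{-xd_u}=n^{-\phi_i(x)+o(1)}$ for each $x\in(0,1)$. Tilt the distribution by $e^{-sd_u}$. Chernoff bounds with $x$ on either side of $s$ show that $d_u/\log n\to r$ in tilted probability. Undoing the tilt gives $\Prob(|d_u/\log n-r|\le\epsilon)\ge n^{-I-s\epsilon-o(1)}$. The count is binomial and $s<1$, so the lemma follows.
\end{proof}

Below we select at most three nodes of $U$, always taking the first suitable node or pair in a fixed order. Given the selection, every pair inside $U$ other than a selected pair is an edge with probability $O(\log n/n)$. So w.h.p.\ the selected nodes have no further edges inside $U$, and these absent pairs contribute $o(1)$ to their sums.

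Suppose first that $D<1$. Apply Lemma~\ref{lem:low} with $s$ slightly above $s_i^*$. It gives nodes $u\in C_1$ and $v\in C_2$ with $d_u,d_v\le-c\log n$ for some $c>0$. Exchanging them increases the likelihood, so w.h.p.\ $\SDP$ is not tight.

Now suppose that $\Ds(\lambda)<1\le D$, which forces $\lambda<2$. Choose $i$, $t\in(0,1)$ and $\epsilon>0$ such that $x_1=\lambda t^2$ and $x_2=\lambda(1-t)^2$ satisfy
\begin{equation}\label{eq:slack}
\psi_i(x_1)+\psi_i(x_2)<1-6\epsilon .
\end{equation}
Apply Lemma~\ref{lem:low} in $U_{il}$ at $s=\min(x_l,s_i^*)$, for $l=1,2$. The resulting parameters satisfy $r_l\ge0$ and $I_l=\psi_i(x_l)-x_lr_l$. This gives at least $n^{2-I_1-I_2-2\epsilon}$ candidate pairs in $U_{i1}\times U_{i2}$.

Let $\omega=t^2r_1+(1-t)^2r_2+2\epsilon$. Since $\lambda<2$, it is the abscissa of convergence of the moment generating function of $\log(f_-/f_+)$ under $F_+$. It therefore equals the limit inferior of the tail expression in the theorem. Consequently
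\begin{equation*}
\Prob(Y^+\le-\omega\log n)\ge n^{-1-\lambda\omega-o(1)}
\end{equation*}
along a subsequence, and along all $n$ if the limit exists. By \eqref{eq:slack}, $1-I_1-I_2-2\epsilon-\lambda\omega>0$. So w.h.p.\ some candidate pair has $Y_{uv}\le-\omega\log n$.

Define $y$ on $C_1\cup C_2$ by $y_u=t$, $y_v=-(1-t)$, and zero elsewhere. Summing over pairs in $C_1\cup C_2$,
\begin{equation}\label{eq:form}
\sum_{z<z'}Y_{zz'}(y_z-y_{z'})^2=t^2d_u+(1-t)^2d_v+Y_{uv}+o(1)\le-\epsilon\log n+o(1).
\end{equation}
Let $Z$ agree with $Z^*$ except on $(C_1\cup C_2)^2$, where
\begin{equation}\label{eq:rot}
Z_{zz'}=\tfrac12\big[1+\sigma_{zz'}\cos\big(2\vartheta(y_z-y_{z'})\big)\big].
\end{equation}
This matrix is nonnegative with unit diagonal. The modified block is $J/2$ plus a Gram matrix. If a vector $x$ has community sums $m_k$, the Cauchy--Schwarz inequality gives
\begin{equation*}
x^TZx\ge\tfrac12(m_1+m_2)^2+\sum_{k\ge3}m_k^2\ge\frac1K\Big(\sum_km_k\Big)^2 .
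\end{equation*}
So $Z$ is feasible. On the modified block $\Gamma_{zz'}=\sin^2(\vartheta(y_z-y_{z'}))$, and \eqref{eq:form} gives $\Delta(Z)<0$ for small $\vartheta>0$. \qed

\subsection{Proofs of Theorems~\ref{th:univ} and~\ref{th:tri}}

The ratio three comes from the following inequality.

\begin{Lemma}\label{lem:three}
For numbers $p,q\ge0$ let $g(s)=(1-s)p+sq-p^{1-s}q^s$ and $f(s)=3g(s)+g(1-s)$. If $0<t\le1/2$ and $(1-t)^2\le\tau<1$, then
\begin{equation}\label{eq:three}
f(t^2)+f((1-t)^2)\ge f(\tau).
\end{equation}
\end{Lemma}
\begin{proof}
By continuity, assume that $p,q$ are positive and distinct. Then $g$ and $f$ are strictly concave on $[0,1]$ and vanish at both ends. Put $x_1=t^2$ and $x_2=(1-t)^2$, so that $x_1+x_2\ge1/2$. If $\tau\le1/2$, the bounds $f(x_l)\ge x_lf(\tau)/\tau$ suffice. Assume $\tau>1/2$.

\emph{Case 1: $x_2\le1/2$.} Let $z=1-\tau$. Concavity gives $g(z)\ge zg(\tau)/\tau$, so
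\begin{equation*}
\frac{f(z)}{f(\tau)}=\frac{3g(z)+g(\tau)}{3g(\tau)+g(z)}\ge\frac{1+2z}{1+2\tau}.
\end{equation*}
Rescale so that $f(\tau)=1+2\tau=3-2z$. By concavity, $f(s)\ge2s+\min(1,s/z)$ on $[0,\tau]$. It suffices to show
\begin{equation*}
2(x_1+x_2)+2z+\min\Big\{2,\ \frac{x_1+x_2}{z},\ 1+\frac{x_1}{z}\Big\}\ge3 .
\end{equation*}
For the first entry of the minimum this is immediate. For the second, use $2z+1/(2z)\ge2$. For the third, $2z+t^2/z\ge2\sqrt2\,t$, so the left side is at least $3-4t(1-t)+2\sqrt2\,t$. This is at least $3$ because $1-t\le1/\sqrt2$.

\emph{Case 2: $x_2>1/2$.} The function $g(s)+g(1-s)$ decreases on $[1/2,1]$. Hence $f(\tau)-f(x_2)\le2(g(\tau)-g(x_2))$. Let $1-z$ now denote the maximizer of $g$. If $1-z\le x_2$, the right side is nonpositive and we are done. Otherwise $g'(1/2)>0$. Since $g'(1/2)=q-p-\sqrt{pq}\log(q/p)$ has the sign of $q-p$, we get $q>p$, and so $-g''$ is increasing.

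Rescale so that $g(1-z)=1-z$. Then $g(s)\ge s$ on $[0,1-z]$. It suffices to show $3x_1+g(1-x_1)\ge2(1-z-x_2)$, that is,
\begin{equation}\label{eq:goal}
g(1-t^2)+2z+5t^2\ge4t .
\end{equation}
If $t^2\ge z$, the left side is at least $1+4t^2\ge4t$. Otherwise let $y=t^2/z<1$. Since $-g''$ is increasing, so is $[g(1-z)-g(1-z+r)]/r^2$ for $r>0$. Comparing $r=z-t^2$ with $r=z$ gives
\begin{equation*}
g(1-t^2)\ge(1-z)y(2-y)\ge y(2-y)-2t^2 .
\end{equation*}
The left side of \eqref{eq:goal} is then at least $y(2-y)+z(2+3y)\ge2t\sqrt{(2-y)(2+3y)}\ge4t$.
\end{proof}

We now prove Theorem~\ref{th:tri} and the first part of Theorem~\ref{th:univ}. By passing to subsequences, we may assume that $nH/\log n$ either diverges or is bounded.

Suppose that it diverges. Set $\tilde Y=\min(Y,2)$, and define $M$ and $E$ from $\tilde Y$ as before. By \eqref{eq:mom}, $M_{uv}\ge2H$ and $\Ex|E_{uv}|^m\le C\,m!\,4^mH$ for $u\ne v$ and $m\ge2$, where $C$ is absolute. Under this moment condition, the matrix Bernstein inequality~\cite[Theorem~6.2]{Tro} bounds the probability that the off-diagonal part of $\sigma\circ E$ has norm above $x$ by $2n\exp(-cx^2/(nH+x))$. The scalar inequality does the same for each $e_{uk}$, and the diagonal entries are at most $2$ in absolute value. So w.h.p.\ $\|\sigma\circ E\|$ and $\max_{u,k}|e_{uk}|$ are $o(nH)$. Lemma~\ref{lem:geo}(c) gives $\Delta(Z)\ge(2-o(1))nH\gamma$, and both programs are tight.

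Suppose that it is bounded. The concave functions $g_n$ satisfy $0\le g_n\le2g_n(1/2)=O(1)$. Along a further subsequence they converge locally uniformly on $(0,1)$ to some $g$. Moving $s$ to $(1-\epsilon)s+\epsilon/2$ reduces a nonnegative concave function by at most a factor $1-\epsilon$, so $D\ge\liminf D_n$. Theorem~\ref{th:tri} now follows from Lemma~\ref{lem:ach}. For Theorem~\ref{th:univ} it remains to show that $\Ds(1)\ge D/\kappa$.

We have
\begin{equation*}
g(s)=\lim\frac n{\log n}\int\big[(1-s)p+sq-p^{1-s}q^s\big].
\end{equation*}
Inequality \eqref{eq:three} is linear in $g$, so it holds for $f=3g+\check g$, where $\check g(s)=g(1-s)$. Exchanging $p$ and $q$, it also holds for $\check f=3\check g+g$. Fix $t\in(0,1/2]$ and $\tau\in[x_2,1)$, with $x_1,x_2$ as in Lemma~\ref{lem:three}.

If $\rho_2\le3\rho_1$, each $\phi_i$ is a nonnegative combination of $f$ and $\check f$. Hence $\phi_i(x_1)+\phi_i(x_2)\ge\phi_i(\tau)$.

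If $\rho_2>3\rho_1$, write $\phi_2=\rho_1f+(\rho_2-3\rho_1)g$. Concavity gives $g(x_1)+g(x_2)\ge g(\tau)/2$, and $g\le\phi_2/\rho_2$. Hence
\begin{equation*}
\phi_2(x_1)+\phi_2(x_2)\ge\phi_2(\tau)-\frac{\rho_2-3\rho_1}{2}\,g(\tau)\ge\frac{\phi_2(\tau)}{\kappa}.
\end{equation*}
The same argument with $\check f$ and $\check g$ treats $\phi_1$.

In both cases $\psi_i(x_1)+\psi_i(x_2)\ge\phi_i(\tau)/\kappa$. This is trivially true also when $\tau<x_2$, which includes the case $t=0$. Taking the supremum over $\tau$ gives $\Ds(1)\ge D/\kappa$. The second part of Theorem~\ref{th:univ} is proved in the next section. \qed

\section{Incomplete Graphs with Exponential Weights}

Let $F_+$ and $F_-$ be exponential with rates $1$ and $\zeta\in(0,1/2)$, and let $b=\zeta a$. Edges across communities are then rare but heavy. We have
\begin{equation*}
\lambda=\frac1{1-\zeta},\qquad g(s)=a\Big[1-s+s\zeta-\frac{\zeta^{2s}}{1-s+s\zeta}\Big].
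\end{equation*}
As $\zeta\to0$, $\phi_1(s)/a\to\rho_1(1-s)+\rho_2s$ for each $s\in(0,1)$, so $\liminf D/a\ge\rho_2$. Also $\psi_1(x)/a\le\rho_1(1-x)+\rho_2x+\zeta$ for $x<1$. Taking $t=1/2$ gives $\limsup\Ds(\lambda)/a\le(3\rho_1+\rho_2)/2$. Since $D\ge\Ds(\lambda)$ always holds,
\begin{equation*}
\liminf_{\zeta\to0}\frac{D}{\Ds(\lambda)}\ge\kappa .
\end{equation*}
Both quantities are proportional to $a$. Given $c<\kappa$, we can therefore choose $\zeta$ and $a$ with $D>c$ and $\Ds(\lambda)<1$. Theorem~\ref{th:sharp} then completes the proof of Theorem~\ref{th:univ}.

For a concrete instance, take $(\rho_1,\rho_2)=(0.1,0.9)$, $\zeta=10^{-3}$ and $a=1.6$. Then $D\ge\phi_1(0.8)>1.07$, while $\Ds(\lambda)\le2\phi_1(\lambda/4)<0.95$. So w.h.p.\ $\SDPT$ is tight and $\SDP$ is not.

\begin{proof}[Proof of Corollary~\ref{cor}]
The first statement is contained in Theorem~\ref{th:univ}. Adding a constraint satisfied by $Z^*$ preserves tightness. It remains to show that the program for known sizes can fail when $\rho_2>3\rho_1$.

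Choose $\zeta$ and $a$ with $\Ds(\lambda)<D=1$, and choose $i,t,\epsilon$ satisfying \eqref{eq:slack}. Let $k=3-i$. Take $s$ slightly below $s_k^*$, so that $0<\phi_k'(s)<\epsilon/2$ and $\phi_k(s)-s\phi_k'(s)<1$. Now increase $a$ slightly. Then $D>1$, and these strict inequalities and \eqref{eq:slack} still hold.

W.h.p.\ there is a pair $u,v\in C_i$ satisfying \eqref{eq:form}. By Lemma~\ref{lem:low} there is also a node $o\in U_{k1}$ with $d_o\le(\epsilon/2)\log n$. The quadratic form in \eqref{eq:form} stays negative, uniformly, as $y_o$ ranges over $[0,1]$. So for small $\vartheta$, all the corresponding matrices \eqref{eq:rot} have $\Delta(Z)<0$.

The size constraint reads $\sum_{z<z'}\sigma_{zz'}\Gamma_{zz'}=0$. As $\vartheta\to0$, this sum divided by $\vartheta^2$ tends to
\begin{equation*}
(n_i-n_k)\big(t^2+(1-t)^2-y_o^2\big)+O(1).
\end{equation*}
For large $n$ this has opposite signs at $y_o=0$ and $y_o=1$. For small $\vartheta$, some intermediate $y_o$ therefore meets the constraint exactly, and $Z^*$ is not optimal.
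\end{proof}

\end{document}
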